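\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\n}{\overline}
\newcommand{\imp}{\rightsquigarrow}

\title{The growth of the contradictory component in random 2-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the excess of the contradictory component of a random 2-SAT formula with $n$ variables and clause density $c=1+\mu n^{-1/3}$, when this excess grows with $n$. For independent clauses, with $c$ bounded away from $0$ and $\mu$ bounded above, we find the asymptotic probability that the excess equals $r$ for all $r\to\infty$ with $r=O(n)$. At $c=1$ and for $r=o(n^{1/4})$, it is asymptotic to $\frac19\sqrt{2/(\pi r)}\,(27/32)^r$. When $\mu\to+\infty$ and $c$ is bounded, we prove a Gaussian local limit theorem, in total variation, for the size and the excess. It holds both for independent clauses and for a fixed number of clauses. In this phase the component is strongly connected with high probability, as conjectured by Dovgal, and its expected excess is asymptotic to $4\mu^3$ if $c\to1$.

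\noindent\textbf{keywords.} 2-SAT, phase transition, contradictory component, excess, kernels, asymptotic enumeration, local limit theorem
\end{abstract}

\section{Introduction}

\subsection{The phase transition of 2-SAT}

The phase transition of a random graph can be followed through one integer, the excess of edges over vertices in its complex components. This integer is typically zero below the critical window, has a discrete limit law inside it~\cite{JKLP}, and becomes large and Gaussian above it~\cite{PW}. For random digraphs whose density tends to a constant greater than $1$, Pittel and Poole~\cite{PP} proved a central limit theorem for the size and the excess of the giant strong component.

A random 2-SAT formula with $n$ variables and about $cn$ clauses loses satisfiability at $c=1$~\cite{CR,Goerdt}. Bollob\'as, Borgs, Chayes, Kim and Wilson~\cite{BBCKW} showed that the critical window is $c=1+\mu n^{-1/3}$ with $\mu$ bounded. Kim~\cite{Kim} found that the probability of unsatisfiability just below the window is asymptotic to $1/(16|\mu|^3)$. Above the window, he proved concentration for the size of the pure literal core.

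The part of the core that causes unsatisfiability is the \emph{contradictory component}. Dovgal~\cite{Dovgal} introduced its excess $R$. His main theorem states that for fixed $r$,
\begin{equation}\label{eq:dovgal}
\PP(R=r)=C_r|\mu|^{-3r}\bigl(1+O(|\mu|^{-3})\bigr)
\qquad\text{as }\mu\to-\infty,\ |\mu|\le n^{1/12},
\end{equation}
where $C_r$ is a weighted number of cubic kernels. He asked for the number of these kernels (Problem~1 in~\cite{Dovgal}). For $\mu\to+\infty$, he conjectured that the component is strongly connected with high probability (the last part of Conjecture~1). He also asked for its expected excess in that phase (Problem~3), for which simulations had suggested $\frac23\mu^3$.

Dovgal, de Panafieu and Ravelomanana~\cite{DPR} later obtained exact generating functions for satisfiable formulae and for contradictory strong components. For fixed $\mu$, Ravelomanana~\cite{Rav} recently determined the limiting probability of satisfiability. He also described the limit of the whole core, contradictory components included, and gave an exponential tail bound for its excess. The sharp results on the law of $R$ that we know of thus concern bounded values of $R$. The present paper treats unbounded values, which are rare below and inside the window and typical above it.

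\subsection{Definitions}

A \emph{formula} on $n$ variables is a set of clauses $(u\lor u')$, where the literals $u,u'$ are \emph{strictly distinct}, that is, they belong to different variables. There are $M=2n(n-1)$ possible clauses. The clause $(u\lor u')$ gives the arcs $\n u\to u'$ and $\n{u'}\to u$ of the \emph{implication digraph}. We write $u\imp u'$, and say that $u$ \emph{implies} $u'$, if there is a directed path from $u$ to $u'$.

\begin{definition}[Random formulae]
For a density $c>0$, put
\[
\mu=(c-1)n^{1/3},\qquad \eps=|c-1|,\qquad \rho=\frac{c}{2n},\qquad p=1-e^{-\rho}.
\]
The formula $F_{n,p}$ contains each clause independently with probability $p$. The formula $F_{n,m}$ is uniform among those with $m=cn$ clauses.
\end{definition}

\begin{definition}[Contradictory component and lean formulae]
A variable with literals $u,\n u$ is \emph{contradictory} if $u\imp\n u\imp u$. The \emph{contradictory component} $\CC$ is the subformula induced on the contradictory variables. It has $V$ variables and $V+R$ clauses, and $R$ is its \emph{excess}. Borrowing a term from the theory of autarkies~\cite{Kullmann}, we call a formula \emph{lean} if all its variables are contradictory. The number of lean formulae with $k$ labelled variables and $k+r$ clauses is $K(k,r)$. We always write $w=k+r$.
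\end{definition}

A formula is satisfiable if and only if $\CC$ is empty~\cite{APT}. By~\cite{BBCKW} and monotonicity, in both models and uniformly for $c<1$,
\begin{equation}\label{eq:unsat}
\PP(\text{the formula is unsatisfiable})=O\bigl(1/(\eps^3n)\bigr).
\end{equation}

The letter $\gamma$ denotes positive constants that may change from line to line, and $(y)_t$ is a falling factorial. Asymptotic statements apply to every sequence of parameters satisfying their hypotheses. They are therefore uniform, and we may pass to subsequences in their proofs.

\subsection{Structure of the paper}

In Section~\ref{sec:dec} we write $\PP(V=k,R=r)$ exactly, in terms of $K(k,r)$ and a factor that does not depend on $r$. Both are estimated in Section~\ref{sec:tools}. In particular, we find the asymptotics of $K(k,r)$ for $r\to\infty$, $r=O(k)$, and show that
\[
C_r\sim\frac{1}{3\sqrt{2\pi r}}\Bigl(\frac{27r}{4e}\Bigr)^r .
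\]

The three main results are in Section~\ref{sec:main}.
\begin{itemize}
\item Theorem~\ref{thm:small} extends~\eqref{eq:dovgal}, in both models. For $c<1$, the equivalence $\PP(R=r)\sim C_r|\mu|^{-3r}$ holds as soon as $r\ge1$, $r\eps\to0$ and $r^2/|\mu|^3\to0$. The restriction $|\mu|\le n^{1/12}$ disappears.
\item Theorem~\ref{thm:large} gives an explicit equivalent of $\PP(R=r)$ in $F_{n,p}$ for all $r\to\infty$ with $r=O(n)$, provided that $c$ is bounded away from $0$ and $\mu$ is bounded above. When $c\to1$ and $\mu\to-\infty$, the first two theorems together cover every $1\le r=O(n)$ in this model.
\item Theorem~\ref{thm:super} is a Gaussian local limit theorem for $(V,R)$ when $\mu\to+\infty$ and $c$ is bounded. It holds in total variation in both models, and also pointwise in the bulk for $F_{n,p}$. It proves the strong connectivity conjectured in~\cite{Dovgal}. It also shows that $\EE R\sim4\mu^3$ when $c\to1$, which is six times the value suggested there.
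\end{itemize}
Section~\ref{sec:open} lists the cases that remain open.

\section{Decomposition of implication digraphs}\label{sec:dec}

\subsection{Pairings and kernels}

A \emph{degree sequence} $D$ gives $D_u\ge1$ half-edges to each literal $u$. A \emph{pairing} is a perfect matching of the half-edges. Its edges are read as clauses, with loops and repetitions allowed, so that $u$ has out-degree $D_{\n u}$. Each formula with literal degrees $D$ comes from exactly $\prod_uD_u!$ pairings, which we call \emph{simple}. Connectivity refers to the multigraph formed by the edges on the set of variables.

\begin{definition}[Kernels]
A variable is \emph{thin} if $D_u=D_{\n u}=1$. To \emph{cancel} it is to replace $(u'\lor u)$ and $(\n u\lor u'')$ by $(u'\lor u'')$, or to delete it if its two half-edges are paired together. The \emph{kernel} is obtained by cancelling all thin variables. An \emph{isolated cycle} is a connected component made of thin variables.
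\end{definition}

Cancelling preserves the excess. A kernel of excess $r$ has $v\le2r$ variables and $h=v+r\le3r$ edges. Equality holds if and only if it is \emph{cubic}, that is, $\{D_u,D_{\n u}\}=\{1,2\}$ for every variable. Let $N_r$ be the number of lean pairings of a fixed cubic degree sequence on $2r$ variables. In this notation the constant in~\eqref{eq:dovgal} is
\[
C_r=\frac{N_r}{8^r(2r)!}.
\]
We have $N_1=1$ and $C_1=1/16$. Also $N_r\ge1$ for every $r$, because subdividing two edges of a lean cubic kernel and joining the two new variables gives another one.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] In a lean pairing, the literals of each connected component form one strongly connected component.
\item[(ii)] A pairing is lean if and only if it has no isolated cycle and its kernel is lean.
\item[(iii)] Suppose that $D$ has $2w$ half-edges, of which $2h>0$ belong to variables that are not thin. Each pairing of the latter is the kernel of $\prod_{i=h}^{w-1}(2i+1)$ pairings of $D$, and $\prod_{i=h}^{w-1}2i$ of these have no isolated cycle. Among those with no isolated cycle, the proportion that leave $t<h$ given kernel edges unsubdivided is $(h-1)_t/(w-1)_t$.
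\end{enumerate}
\end{lemma}

\begin{proof}
(i) Complementary literals imply each other. For an arc $u\to u'$ we have $u'\imp\n{u'}\to\n u\imp u$.

(ii) A literal of an isolated cycle does not imply its complement. Cancelling preserves implications between kernel literals. If there is no isolated cycle, every thin literal $u$ implies a kernel literal $u'$. If moreover the kernel is lean, then $u\imp u'\imp\n{u'}\imp\n u$.

(iii) Insert the thin variables one at a time. When there are $i$ edges, the next variable either subdivides an edge, in $2i$ ways, or starts an isolated cycle, in one way. The last proportion is $\prod_{i=h}^{w-1}(1-t/i)$.
\end{proof}

\subsection{The exact law of the contradictory component}

Suppose that $u_1\imp u\imp u_2$, where $u_1$ and $u_2$ belong to contradictory variables. Then
\begin{equation}\label{eq:between}
u\imp u_2\imp\n{u_2}\imp\n u\imp\n{u_1}\imp u_1\imp u ,
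\end{equation}
so the variable of $u$ is contradictory too. Hence $\CC$ is lean. Clearly it contains every lean subformula.

Let $H\subset H'$ be formulae in which both literals of every variable occur. Each new variable occurs at least twice in the new clauses, so the excess of $H'$ is at least that of $H$. Thus $R$ does not decrease when clauses are added, and it is at most the excess of the pure literal core.

We now expose the literals implied by $\CC$. This follows the treatment of the descendants of a single vertex or literal in~\cite{Karp,BBCKW}. A related decomposition, by generating functions, appears in~\cite{DPR}.

Take $2k$ roots and $j$ further vertices, and include each arc into a non-root vertex independently with probability $p$. Let $A(k,j)$ be the probability that all $j$ vertices can be reached from the roots. Let $\Psi_\ell$ be the probability that $F_{\ell,p}$ is satisfiable, for the same $p$.

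\begin{lemma}[Exact factorisation]\label{lem:exact}
In $F_{n,p}$, for $k\ge1$,
\begin{equation}\label{eq:exact}
\PP(V=k,R=r)=\frac{K(k,r)}{k!}\,n^k(e^\rho-1)^w\,B(k),
\end{equation}
where, with $\ell=n-k-j$ and $s=2k+j$,
\begin{equation}\label{eq:B}
B(k)=\sum_{j=0}^{n-k}\frac{n!\,2^j}{n^k\,j!\,\ell!}\,A(k,j)\,\Psi_\ell\,
e^{-\rho(s^2/2+2\ell s-2k-j/2)}\le1 .
\end{equation}
The $j$th term corresponds to $\CC$ implying exactly $j$ literals outside itself. In both models, given $(V,R)=(k,r)$ and the variables of $\CC$, the formula $\CC$ is uniform among the $K(k,r)$ lean formulae.
\end{lemma}

\begin{proof}
The literals outside $\CC$ that are implied by $\CC$ are strictly distinct. Indeed, if $u$ and $\n u$ were both implied, then $u$ would lie on a path from $\CC$ to $\CC$, and~\eqref{eq:between} would apply.

Fix a lean formula $H$ with $k$ variables and $w$ clauses, and a set $J$ of $j$ strictly distinct literals on other variables. Let $W$ consist of $J$ and the $2k$ literals of $H$. Let $L$ be the set of the $\ell$ remaining variables. We claim that $\CC=H$, with implied set $J$, if and only if
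\begin{enumerate}
\item[(a)] the formula induced on the variables of $H$ is $H$;
\item[(b)] no arc leaves $W$;
\item[(c)] all of $J$ is reached from $H$ along arcs from $W$ into $J$;
\item[(d)] the formula induced on $L$ is satisfiable.
\end{enumerate}
These conditions are clearly necessary. Conversely, (b) shows that no literal of $J$ implies its complement, and that no arc enters $\n W$. A closed walk through a literal of $L$ therefore avoids $W\cup\n W$. By (d), no variable of $L$ is contradictory. This proves the claim.

The four conditions involve disjoint sets of clauses, and distinct arcs in (c) come from distinct clauses. Their probabilities are, in order,
\[
(e^\rho-1)^we^{-2k(k-1)\rho},\qquad
e^{-\rho\left(2k(j+2\ell)+2j\ell+\binom j2\right)},\qquad A(k,j),\qquad\Psi_\ell .
\]
Summing over $H$ and $J$ gives~\eqref{eq:exact}. For fixed $H$, the events given by (b)--(d) are disjoint for different $J$, so $B(k)\le1$. These events do not involve the clauses on the variables of $H$. This gives uniformity, also after conditioning on the total number of clauses.
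\end{proof}

\section{Enumeration and saddle point estimates}\label{sec:tools}

\subsection{Random kernels}

We count lean formulae with the kernel configuration method of Pittel and Wormald~\cite{PW}. P\'erez-Gim\'enez and Wormald~\cite{PGW} applied it to strongly connected digraphs, which were also counted by Pittel~\cite{Pittel}. As for digraphs, the only likely obstruction is a short cycle with no exit. A \emph{sink cycle} is a directed cycle of strictly distinct literals, all of out-degree $1$. A pairing with a sink cycle is not lean.

\begin{lemma}\label{lem:kernel}
Consider a uniform pairing of a degree sequence with no thin variable and $2h\to\infty$ half-edges. Suppose that $\max_uD_u=O(\log h)$, that $\sum_uD_u^2=O(h)$, and that
\[
\frac1{2h}\sum_{u:\,D_{\n u}=1}D_u\longrightarrow\alpha<1 .
\]
\begin{enumerate}
\item[(i)] For fixed $I$, the probability that the pairing is not lean and has no sink cycle of length at most $I$ is at most $\sum_{i>I}\alpha^i/i+o(1)$.
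\item[(ii)] The numbers of sink cycles of lengths $i=1,\dots,I$ converge to independent Poisson variables of means $\alpha^i/i$. Hence the pairing is lean with probability $1-\alpha+o(1)$.
\item[(iii)] The pairing is connected with probability $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We explore the pairing from a literal $u$. Declare $u$ true and the half-edges of $\n u$ active. At each step, pair an active half-edge with a uniform unpaired one. There are three cases.
\begin{itemize}
\item The partner belongs to a literal $u'$ of an unvisited variable. Declare $u'$ true and activate the half-edges of $\n{u'}$. The number of active half-edges changes by $D_{\n{u'}}-1\ge0$.
\item The partner belongs to a true literal. The number of active half-edges drops by one. We call this a \emph{back step}.
\item The partner is active. Then $u\imp\n u$, and we abort.
\end{itemize}
The exploration \emph{closes} if it runs out of active half-edges without aborting.

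Put $T=\lceil h^{1/5}\rceil$. If $D_{\n u}\ge2$, closing requires two back steps. Each of the first $T$ steps is a back step with conditional probability $O(T\log h/h)$. So such an exploration closes within $T$ steps with probability $O(T^4\log^2h/h^2)=o(1/h)$.

Next we show that any exploration closes after more than $T$ steps with probability $o(1/h)$. By the Cauchy--Schwarz inequality there are $\Omega(h)$ variables, and any $\eta h+1$ of them carry $O(\sqrt\eta\,h)$ half-edges. Every unvisited variable has a half-edge whose choice increases the active count. So there are constants $\eta,\gamma_1>0$ such that each of the first $\eta h$ steps increases the count with conditional probability at least $\gamma_1$, and is a back step with conditional probability at most $\gamma_1/2$.

During these steps, while the exploration runs, the count therefore dominates a random walk with steps in $\{-1,0,1\}$ and drift $\gamma_1/2$. By Hoeffding's inequality, with probability $1-e^{-\Omega(T)}$ this walk exceeds $\gamma_1t/4$ at every time $t\in[T,\eta h]$. The exploration then does not close in that interval. Moreover, at a time $t\ge\eta h/2$ with that many active half-edges, it aborts with probability $\Omega(1)$. So it passes time $\eta h$ with probability at most $e^{-\Omega(T)}+e^{-\Omega(h)}$.

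By a union bound, with probability $1-o(1)$ neither kind of closing occurs from any literal. Assume this, and suppose that the pairing is not lean. Among the literals that do not imply their complement, take one whose set of implied literals is minimal. This set is strongly connected, and the exploration from each of its elements closes. So all its elements have out-degree $1$, and it is a sink cycle of length at most $T$. Uniformly for $i\le T$, the expected number of sink cycles of length $i$ is at most $(\alpha+o(1))^i/i$. This proves (i).

(ii) We use factorial moments. A given set of $t=O(1)$ disjoint pairs is present with probability $(1+o(1))(2h)^{-t}$. A sink cycle of length $i$ is specified by a cyclic sequence of $i$ half-edges on different variables, each belonging to a literal $u$ with $D_{\n u}=1$. So its mean count tends to $\alpha^i/i$, and tuples of cycles on disjoint variables contribute the product of the means, up to $o(1)$. In a tuple of distinct cycles that are not disjoint, the union has more edges than variables. Such tuples contribute $O(h^{-1}\log^{O(1)}h)$. The last assertion follows from (i) and $\exp(-\sum_i\alpha^i/i)=1-\alpha$.

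(iii) Let $\mathrm H$ be the binary entropy, with natural logarithms. A set of variables of total degree $2i\le h$ is a union of components with probability
\[
\binom hi\Big/\binom{2h}{2i}\le\binom hi^{-1}\le\sqrt{8i}\,e^{-h\mathrm H(i/h)}.
\]
Such a set contains at most $2i/3$ of the at most $2h/3$ variables, so there are at most $e^{(2h/3)\mathrm H(i/h)}$ of them. The probability of being disconnected is thus at most $\sum_{1\le i\le h/2}\sqrt{8i}\,(i/h)^{i/3}$. This tends to $0$ by dominated convergence.
\end{proof}

A cubic degree sequence has $\alpha=2/3$. This gives an asymptotic answer to the first question of~\cite[Problem~1]{Dovgal}.

\begin{corollary}[Number of cubic kernels]\label{cor:Cr}
As $r\to\infty$, we have $N_r\sim\frac13(6r-1)!!$, and all but a vanishing proportion of these pairings are strongly connected. Consequently $C_r\sim\frac1{3\sqrt{2\pi r}}\bigl(\frac{27r}{4e}\bigr)^r$.
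\end{corollary}

\subsection{The number of lean formulae}

For $z>0$, put
\[
\lambda=\frac z{1-e^{-z}},\qquad\lambda_1=\lambda e^{-z},\qquad\lambda_2=\lambda e^{-2z},\qquad
G(z)=\sqrt{\frac{1-\lambda_1}{\lambda(1-\lambda_2)}}\,
\exp\Bigl(-\frac z2-\frac{z^2}{2\lambda}-\frac{z^2}4\Bigr).
\]
Note that $\lambda-\lambda_1=z$. Let $Y$ be a Poisson variable of parameter $z$, conditioned to be positive. Then
\[
\EE Y=\lambda,\qquad\PP(Y=1)=\lambda_1,\qquad\EE\,Y(Y-1)=\lambda z,\qquad
\operatorname{Var}Y=z\lambda'(z)=\lambda(1-\lambda_1).
\]
As $z\to0$, we have $\lambda-1\sim1-\lambda_1\sim z/2$, $1-\lambda_2\sim3z/2$ and $G(z)\to1/\sqrt3$. From now on, $z=z(k,r)$ is defined by
\begin{equation}\label{eq:z}
\lambda(z)=w/k .
\end{equation}

\begin{proposition}\label{prop:K}
If $r\to\infty$ and $r=O(k)$, then
\[
\frac{K(k,r)}{k!}\sim\frac{G(z)}{2\pi k}\Bigl(\frac{2w}{ez^2}\Bigr)^r\Bigl(\frac2{\lambda_2}\Bigr)^k ,
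\]
and all but a vanishing proportion of these formulae are strongly connected. For all $k,r\ge1$, the left side is at most an absolute constant times $\bigl(\frac{2w}{ez^2}\bigr)^r\bigl(\frac2{\lambda_2}\bigr)^k$.
\end{proposition}

\begin{proof}
Let $S$ be the sum of $2k$ independent copies of $Y$, one for each literal. Let $D$ be this family conditioned on $S=2w$, and let $\Pi$ be the probability that a uniform pairing of $D$ is simple and lean. The law of $D$ is proportional to $1/\prod_uD_u!$, so
\begin{equation}\label{eq:Kexact}
K(k,r)=(2w-1)!!\,\frac{(e^z-1)^{2k}}{z^{2w}}\,\PP(S=2w)\,\Pi .
\end{equation}
We have $(2w-1)!!\sim\sqrt2\,(2w/e)^w$ and
\begin{equation}\label{eq:chi}
\Bigl(\frac{2w}e\Bigr)^w\frac{(e^z-1)^{2k}}{z^{2w}}\Bigl(\frac ek\Bigr)^k
=\Bigl(\frac{2w}{ez^2}\Bigr)^r\Bigl(\frac2{\lambda_2}\Bigr)^k .
\end{equation}
This proves the general upper bound.

Now let $r\to\infty$ with $r=O(k)$. We may assume that $z$ converges. The variance and the third absolute central moment of $Y$ are of order $z$, and $kz\asymp r$. Since $\PP(Y=1)\PP(Y=2)\asymp z$, we have $|\EE e^{itY}|\le e^{-\gamma zt^2}$ for $|t|\le\pi$. Fourier inversion gives
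\begin{equation}\label{eq:lclt}
\PP(S=2w)\sim\bigl(4\pi k\lambda(1-\lambda_1)\bigr)^{-1/2}\asymp r^{-1/2}.
\end{equation}

\emph{Typical degree sequences.} Let $\psi$ be a polynomially bounded function with $\psi(1,1)=0$. Before conditioning, the sum of $\psi(D_u,D_{\n u})$ over the variables has variance $O(r)$. It deviates from its mean by more than $r^{7/8}$ with probability $O(r^{-3/4})$. Also, some degree exceeds $\log r$ with probability $o(1/r)$. By~\eqref{eq:lclt}, both events have probability $o(1)$ after conditioning. So with probability $1-o(1)$, the kernel degrees satisfy the hypotheses of Lemma~\ref{lem:kernel}, and
\[
\frac hw\sim1-\lambda_2,\qquad
\alpha=\lim\frac{\lambda_1-\lambda_2}{1-\lambda_2},\qquad
\sum_u\binom{D_u}2=wz+o(r),\qquad
{\sum}'D_uD_{\n u}=kz^2+o(r).
\]
Here $\sum'$ runs over the variables with both degrees at least $2$.

By Lemma~\ref{lem:basic}(iii), the probability of having no isolated cycle is $\prod_{i=h}^{w-1}\frac{2i}{2i+1}\sim\sqrt{h/w}$. Since $r\le h\le3r$ for every $D$, the atypical sequences contribute $o(\sqrt{r/w})$ to $\Pi$.

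\emph{Simplicity.} Fix a typical $D$ and condition on having no isolated cycle. The kernel is then a uniform pairing. For fixed $t$, any $t$ given edges of it are unsubdivided with probability $(1+o(1))(h/w)^t$. No clause containing a thin variable is a loop or is repeated. A kernel loop $(u\lor\n u)$ with $D_u=1$ or $D_{\n u}=1$ is a sink cycle. So the pairing is simple and lean exactly when the kernel is lean and contains none of the following in unsubdivided form:
\begin{itemize}
\item a loop $(u\lor u)$; the mean number is $\frac1{2w}\sum_u\binom{D_u}2+o(1)=\frac z2+o(1)$;
\item a loop $(u\lor\n u)$ with $D_u,D_{\n u}\ge2$; the mean number is $\frac1{2w}\sum'D_uD_{\n u}+o(1)=\frac{z^2}{2\lambda}+o(1)$;
\item two copies of a clause on two variables; the mean number is $\bigl(\frac1{2w}\sum_u\binom{D_u}2\bigr)^2+o(1)=\frac{z^2}4+o(1)$.
\end{itemize}
These are cycles of the underlying multigraph, and none is a sink cycle. The moment computation of Lemma~\ref{lem:kernel}(ii) shows that their numbers and the numbers of short sink cycles are asymptotically independent Poisson variables. With Lemma~\ref{lem:kernel}(i), we obtain
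\[
\Pi\sim\sqrt{1-\lambda_2}\cdot\frac{1-\lambda_1}{1-\lambda_2}\cdot
\exp\Bigl(-\frac z2-\frac{z^2}{2\lambda}-\frac{z^2}4\Bigr)\asymp\sqrt{r/w}.
\]
Substituting this and~\eqref{eq:lclt} into~\eqref{eq:Kexact} gives the formula. Disconnected kernels contribute $o(\Pi)$ by Lemma~\ref{lem:kernel}(iii), and Lemma~\ref{lem:basic}(i) gives strong connectivity.
\end{proof}

\subsection{A ballot estimate for the implied literals}

With $s=2k+j$ as before, put
\begin{equation}\label{eq:b}
\xi=\rho s,\qquad b=\frac{\rho j}{e^\xi-1}=\Bigl(1-\frac{2k}s\Bigr)\frac\xi{e^\xi-1}.
\end{equation}
Thus $1-b\ge2k/s$, and $1-b\asymp k/s+\xi$ when $c$ is bounded. The next proof uses the description of a search by balls in bins, as in van der Hofstad and Spencer~\cite{HS}.

\begin{lemma}\label{lem:ballot}
We have $A(k,j)\le(1-b)(1-e^{-\xi})^j$. For every integer $1\le I\le j$,
\[
A(k,j)\ge\bigl(1-be^{\rho I}\bigr)_+\Bigl(1-\frac{s^2}{4k^2I}\Bigr)_+(1-e^{-\xi})^j .
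\]
\end{lemma}

\begin{proof}
The case $j=0$ is trivial. Process the roots first, and then the other vertices in the order in which they are reached. Give each non-root vertex $u$ an infinite sequence of independent trials with success probability $p$. Until $u$ is reached, its $t$th trial decides the arc from the $t$th processed vertex. Let $T_u$ be the time of its first success. All vertices are reached if and only if $2k+\#\{u:T_u\le t\}>t$ for every $t<s$.

This forces $T_u\le s$ for all $u$, an event of probability $(1-e^{-\xi})^j$. Condition on it. The variables $U_u=s+1-T_u$ are then independent, with increasing mass function
\[
\pi_i=\frac{pe^{\rho i}}{e^\xi-1},\qquad1\le i\le s .
\]
We have $j\pi_1\ge b$ and $j\pi_I\le be^{\rho I}$. With $N(i)=\#\{u:U_u\le i\}$, the event to be estimated is that $N(i)<i$ for all $1\le i\le j$. It is increasing in each $U_u$.

Suppose for a moment that the masses at $1,\dots,j$ all have the same value $\pi_0$. The ballot theorem for exchangeable increments~\cite{Takacs} says that, given $N(j)$, the event has probability $1-N(j)/j$. Its probability is therefore $1-j\pi_0$. Stochastic comparison with $\pi_0=\pi_1$ gives the upper bound. If $j\pi_I\le1$, comparison with $\pi_0=\pi_I$ gives
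\[
\PP\bigl(N(i)<i\text{ for all }i\le I\bigr)\ge1-j\pi_I .
\]

Finally, $U_u$ is stochastically larger than a uniform variable on $\{1,\dots,s\}$. For uniform variables, $N(i)/i$ is a reverse martingale with mean $1-2k/s$ and variance at most $1/i$. Kolmogorov's inequality gives
\[
\PP\bigl(N(i)<i\text{ for all }i\ge I\bigr)\ge1-\frac{s^2}{4k^2I}.
\]
Increasing events of independent variables are positively correlated~\cite{Harris}, so the two lower bounds may be multiplied.
\end{proof}

\subsection{Saddle point lemma}

The function $x\mapsto2x-c+(c-x)e^{-x}$ is strictly convex on $[0,c]$, with values $0$ and $c$ at the endpoints. For real $0<k<n$ we may therefore define $x=x(k)\in(0,c)$ and $a=a(k)$ by
\begin{equation}\label{eq:xa}
a=(c-x)e^{-x},\qquad 2x-c+a=\frac{ck}n .
\end{equation}
The number $a$ will be the density of the formula left on the set $L$ of Lemma~\ref{lem:exact}. As $k$ grows, $x$ increases and $a$ decreases. By convexity $x/k$ decreases, so $k'\sim k$ implies $x(k')\sim x(k)$. Put
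\[
\Phi(k)=(n-k)\log\frac ca-k-2nx+\frac{nx^2}c,\qquad
\Lambda(k)=\sqrt{\frac{c(1-a)}{(c-x)(2-a-e^{-x})}}\;e^{x/2+\rho k}.
\]
Differentiating~\eqref{eq:xa}, and using $c(n-k)/n=2(c-x)-a$, we find
\begin{equation}\label{eq:Phiprime}
x'(k)=\frac c{n(2-a-e^{-x})},\qquad\Phi'(k)=\log\frac ac .
\end{equation}
Finally, let $g(t)=\log t-t$. Since $g'(t)\ge1-t$,
\begin{equation}\label{eq:g}
g(t')-g(t)\ge\tfrac12(t'-t)(1-t)\ge\tfrac12(t'-t)^2\qquad(0<t\le t'\le1).
\end{equation}

\begin{lemma}\label{lem:saddle}
Let $c\asymp1$. If $c>1$, assume that for some constant $\gamma_0>0$,
\begin{equation}\label{eq:H}
x\ge c-1\qquad\text{and}\qquad g(c)-g(a)\ge\gamma_0(1-a)^2 .
\end{equation}
Then $B(k)\le n^{O(1)}e^{\Phi(k)}$. If moreover $a$ is bounded away from $0$ and $k(1-a)\to\infty$, then
\[
B(k)\sim\Lambda(k)e^{\Phi(k)} .
\]
In this case $x=O(1-a)$, $k=O((1-a)^2n)$ and $\Lambda(k)\asymp1$, and all but a vanishing proportion of the sum~\eqref{eq:B} comes from terms with $2\rho\ell=a+o(1-a)$.
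\end{lemma}

\begin{proof}
Treat $j$ as a real variable, and put $y=2\rho\ell$ and
\[
\varphi(j)=(n-k)\log n-k-j\log j-\ell\log\ell+j\log\bigl(2(1-e^{-\xi})\bigr)-\rho\bigl(s^2/2+2\ell s\bigr).
\]
By Stirling's formula and Lemma~\ref{lem:ballot}, the $j$th term of~\eqref{eq:B} is
\begin{equation}\label{eq:term}
O\Bigl((1-b)\sqrt{\frac n{(j+1)(\ell+1)}}\;e^{\varphi(j)}\Bigr).
\end{equation}
Direct differentiation gives
\begin{equation}\label{eq:der}
\varphi'(j)=g(y)-g(b),\qquad
\frac d{dj}(b-y)=\rho\,\frac{2-b-e^{-\xi}}{1-e^{-\xi}}\ge\frac{1-b}s\ge\frac{2k}{s^2}.
\end{equation}

\emph{The maximum.} By~\eqref{eq:xa}, at the point $j_*=a(e^x-1)/\rho$ we have $\xi=x$, $y=b=a$ and $\varphi(j_*)=\Phi(k)$. In particular $\delta:=1-a$ is positive. For $j>j_*$ we have $y<a$ and $y<b<1$, so $\varphi'<0$.

Now let $j<j_*$, so that $b<y$ and $a<y$. By~\eqref{eq:b}, the quantity $be^\xi$ increases with $j$, and at $j_*$ it equals $c-x\le1$. Since $db/d\xi=(1-be^\xi)/(e^\xi-1)$, it follows that $b\le a$. If $y\le1$, then $\varphi'>0$. If $y>1$, then $g(y)\ge g(c)$ because $y\le c$, so~\eqref{eq:g} and~\eqref{eq:H} give
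\begin{equation}\label{eq:left}
\varphi'(j)\ge\gamma_0\delta^2+\tfrac12(a-b)^2\ge\gamma(1-b)^2 .
\end{equation}
Thus $\Phi(k)$ is the maximum of $\varphi$, which proves the first assertion.

\emph{Orders of magnitude.} Assume now that $a\asymp1$ and $\omega:=k\delta\to\infty$. Stars denote values at $j_*$. We have
\[
\frac{2k}{s_*}=1-(c-x)\frac{1-e^{-x}}x\ge1-\frac{1-e^{-x}}x\ge\gamma x,\qquad\frac{j_*}{s_*}\ge a .
\]
Hence $\delta\asymp k/s_*$, $x=O(\delta)$ and $j_*\asymp s_*=O(\delta n)$. It follows that
\[
k=O(\delta^2n),\qquad\Lambda(k)\asymp1,\qquad\delta^2j_*\asymp k^2/j_*\asymp\omega,\qquad\delta^3n\to\infty .
\]
Put $t=j/j_*-1$. By~\eqref{eq:der}, $|b-y|\ge\gamma\delta\min(1,|t|)$. On both sides of $j_*$ we have $\min(y,b)\le a$. So~\eqref{eq:g} and~\eqref{eq:left} give $|\varphi'(j)|\ge\gamma\delta^2\min(1,|t|)$, and therefore
\begin{equation}\label{eq:decay}
\varphi(j)\le\Phi(k)-\gamma\omega\min(t^2,|t|).
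\end{equation}

\emph{Central terms.} Let $j\sim j_*$. Then $1-y\sim1-b\sim\delta$ and $\ell\sim\ell_*=an/c$, so $\Psi_\ell\to1$ by~\eqref{eq:unsat}. Apply Lemma~\ref{lem:ballot} with $\delta^{-2}\ll I\ll j_*$. Since $\rho I=o(\delta)$, it gives $A(k,j)\sim\delta(1-e^{-\xi})^j$. The $j$th term of~\eqref{eq:B} is therefore asymptotic to
\[
\delta\sqrt{\frac c{2\pi aj_*}}\;e^{x/2+\rho k}\,e^{\varphi(j)} .
\]
By~\eqref{eq:der} and the mean value theorem,
\[
\varphi'(j)=-(1+o(1))\,\frac{\delta\,(2-a-e^{-x})\,e^x}{j_*}\,(j-j_*).
\]
Sum over $|t|\le T/\sqrt\omega$, where $T\to\infty$ sufficiently slowly. As $ae^x=c-x$, this Gaussian sum is asymptotic to $\Lambda(k)e^{\Phi(k)}$.

\emph{Other terms.} If $j\ge j_*/2$ and $\ell\ge\ell_*/2$, then~\eqref{eq:term} is $O(\delta j_*^{-1/2}(1+|t|)e^{\varphi(j)})$. By~\eqref{eq:decay}, such terms with $|t|>T/\sqrt\omega$ sum to $o(e^{\Phi(k)})$.

If $\ell<\ell_*/2$, then $j-j_*\ge\gamma n$ and $\varphi(j)\le\Phi(k)-\gamma\delta^2n$. Since $\delta^2n\gg n^{1/3}$, these terms are negligible too.

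It remains to treat $j\le j_*/2$. The bound $\varphi'\ge\gamma(1-b)^2$ holds throughout $(0,3j_*/4]$. For $y>1$ this is~\eqref{eq:left}. For $y\le1$ it follows from~\eqref{eq:g}, because $1-b\le\delta+(y-b)=O(y-b)$. Also
\[
(j+1)(1-b)^2\ge(j+1)(2k/s)^2\ge\min(1/4,k^2/j_*)\ge\gamma,
\]
and $1-b$ changes by a bounded factor on $[j,j+1]$. So~\eqref{eq:term} is
\[
O\bigl((1-b)^2e^{\varphi(j)}\bigr)=O\bigl(e^{\varphi(j+1)}-e^{\varphi(j)}\bigr).
\]
The sum of these bounds telescopes to $O(e^{\varphi(3j_*/4)})=O(e^{\Phi(k)-\gamma\omega})$.
\end{proof}

\subsection{The local formula}

With $z$, $x$ and $a$ given by~\eqref{eq:z} and~\eqref{eq:xa}, define
\begin{equation}\label{eq:f}
f(k,r)=r\log\frac{cw}{enz^2}+k\log\frac c{\lambda_2}+\Phi(k),\qquad
\mathcal A(k,r)=G(z)\,\Lambda(k)\,e^{\rho w/2}.
\end{equation}
For $w=O(n)$ we have $(e^\rho-1)^w\sim\rho^we^{\rho w/2}$. So whenever the asymptotic parts of Proposition~\ref{prop:K} and Lemma~\ref{lem:saddle} both apply, \eqref{eq:exact} becomes
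\begin{equation}\label{eq:local}
\PP(V=k,R=r)\sim\frac{\mathcal A(k,r)}{2\pi k}\,e^{f(k,r)} .
\end{equation}
The left side of~\eqref{eq:chi} is stationary in $z$ at the point~\eqref{eq:z}. Together with~\eqref{eq:Phiprime}, this gives the partial derivatives
\begin{equation}\label{eq:grad}
f_k=\log\frac a{\lambda_2},\qquad f_r=\log\frac{cw}{nz^2}.
\end{equation}
Using $z\lambda'=\lambda(1-\lambda_1)$ and $-z(\log\lambda_2)'=\lambda-1+z$, we obtain
\begin{equation}\label{eq:hess}
f_{kr}=\frac{\lambda-1+z}{w(1-\lambda_1)},\qquad
-f_{rr}=\frac{1+\lambda_1}{w(1-\lambda_1)},\qquad
-f_{kk}=\frac{c(1+c-x)}{n(c-x)(2-a-e^{-x})}+\frac rk\,f_{kr}.
\end{equation}
In the range of~\eqref{eq:local}, multiplying $k$ and $r$ by factors $1+o(1)$ multiplies each of $z$, $x$, $a$ and $1-a$ by $1+o(1)$. The same then holds for $\mathcal A$ and for the three second derivatives.

\section{Asymptotics of the excess}\label{sec:main}

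\subsection{Small excess in the subcritical phase}

\begin{theorem}\label{thm:small}
Let $1/2\le c<1$. In both $F_{n,m}$ and $F_{n,p}$, uniformly over the integers $r\ge1$ with $r\eps\le1$ and $r^2\le|\mu|^3$,
\[
\PP(R=r)=C_r|\mu|^{-3r}\bigl(1+O(r\eps+r^2|\mu|^{-3})\bigr).
\]
The probability that $R=r$ and the kernel of $\CC$ is not cubic is $O(r\eps\,C_r|\mu|^{-3r})$.
\end{theorem}

For fixed $r$ and $|\mu|\le n^{1/12}$ we have $\eps\le|\mu|^{-3}$, so this contains~\eqref{eq:dovgal}.

\begin{proof}
For $F_{n,m}$, let $p$ stand for $m/M$ in this proof. In both models $2np=c+O(1/n)$. Replacing $c$ by $2np$ multiplies $\eps^{-3r}$ by $1+O(r/(\eps n))=1+O(r\eps)$, so we may assume that $c=2np$.

\emph{Upper bound.} Let $\kappa_v$ be the number of lean kernel pairings of excess $r$ on $v$ variables, each weighted by $1/(v!\prod_uD_u!)$. Thus $\kappa_{2r}=8^rC_r$. By Lemma~\ref{lem:basic}(iii), subdividing $h$ edges by labelled thin variables has exponential generating function $(1-2t)^{-h}$. Any $w$ given clauses are present with probability at most $p^w$. So the expected number of lean subformulae of excess $r$ with $v$ kernel variables is at most
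\[
n^{-r}\kappa_v\Bigl(\frac c{2\eps}\Bigr)^{v+r}.
\]
For $v=2r$ this is at most $C_r|\mu|^{-3r}$.

The series $(e^t-1)^2-t^2$ is dominated coefficientwise by $t^3e^{2t}$. For $v=2r-i$ it follows that
\[
\kappa_v\le\frac{(6r-2i-1)!!}{(2r-i)!}\,\frac{(4r)^i}{i!}\le\frac{(6r-1)!!}{(2r)!}\,\frac{(4r)^i}{i!}.
\]
By Corollary~\ref{cor:Cr}, $(6r-1)!!=O(N_r)$. The terms with $i\ge1$ therefore contribute $O((e^{8r\eps}-1)C_r|\mu|^{-3r})$. This gives the upper bound and the statement on non-cubic kernels.

\emph{Lower bound.} Condition on the presence of a lean formula $H$ with $k$ variables, and suppose that $\CC\ne H$. One possibility is that the formula induced outside $H$ is unsatisfiable. The conditioning makes the other clauses stochastically fewer, so this has probability $O(|\mu|^{-3})$ by~\eqref{eq:unsat}.

Otherwise some clause of $\CC\setminus H$ touches $H$. It gives an arc that starts in $H$ and, by Lemma~\ref{lem:basic}(i), lies on a directed cycle. Follow this cycle until it returns to $H$ or meets the complement of an earlier literal. We obtain a path with $i\ge0$ strictly distinct interior literals outside $H$, made of $i+1$ distinct clauses that are not in $H$. The conditional expected number of such paths is at most
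\[
2k\sum_{i\ge0}(2n)^ip^{i+1}(2k+i)=O\Bigl(\frac{k^2}{\eps n}+\frac k{\eps^2n}\Bigr).
\]

Now keep only those $H$ that come from a lean cubic kernel with every edge subdivided. All such pairings are simple. In both models,
\[
\binom nk\PP(H\text{ is present})\ge\frac{n^kp^w}{k!}\bigl(1-O(k^2/n)\bigr).
\]
The weights $n^kp^w/k!$ of these $H$ sum to $c^{6r}C_r|\mu|^{-3r}$. Under the normalised weights, $k-2r$ is a sum of $3r$ independent geometric variables of mean $1/\eps$, so $k^2$ has mean $O(r^2/\eps^2)$. The average of all the relative losses above is thus $O(r^2|\mu|^{-3})$. Finally $c^{6r}\ge1-6r\eps$.
\end{proof}

\subsection{Large excess below and inside the window}

\begin{theorem}\label{thm:large}
Consider $F_{n,p}$, with $c$ bounded away from $0$ and $\mu$ bounded above. Let $r\to\infty$ with $r=O(n)$. With $z$ and $a$ defined by~\eqref{eq:z} and~\eqref{eq:xa}, the equation $a=\lambda_2(z)$ has a unique solution $k_*\in(0,n)$, and
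\[
\PP(R=r)\sim\frac{\mathcal A(k_*,r)}{k_*\sqrt{2\pi|f_{kk}(k_*,r)|}}\;e^{f(k_*,r)},
\]
where $f$, $\mathcal A$ and $f_{kk}$ are given by~\eqref{eq:f} and~\eqref{eq:hess}. Conditionally on $R=r$, the contradictory component is strongly connected with probability $1-o(1)$, and $(V-k_*)|f_{kk}(k_*,r)|^{1/2}$ converges in distribution to a standard Gaussian variable.
\end{theorem}

\begin{proof}
We omit $r$ from the arguments of $f$. By~\eqref{eq:grad}, $f_k$ decreases strictly from $+\infty$ to $-\infty$ on $(0,n)$. So $f$ is concave in $k$, and $k_*$ is its unique maximum. In this proof, stars denote values at $k_*$.

If $z_*\to\infty$ along a subsequence, then $k_*=o(r)=o(n)$. This gives $x_*\to0$ and $a_*=c-o(1)$, whereas $\lambda_2(z_*)\to0$. Hence $z_*$ is bounded, and
\begin{equation}\label{eq:star}
r=O(k_*),\qquad a_*\asymp1,\qquad k_*(1-a_*)\asymp k_*z_*\asymp r .
\end{equation}

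\emph{A uniform bound on $B$.} We claim that $B(k)=O(e^{\Phi(k)})$ whenever $a(k)\ge a_*/4$.

Suppose first that $c\le1$. If $k(1-a)\to\infty$, the claim follows from Lemma~\ref{lem:saddle}. If $k(1-a)=O(1)$, then $\Phi(0+)=0$ and~\eqref{eq:Phiprime} give $\Phi(k)\ge k\log a\ge-O(1)$, while $B(k)\le1$.

Suppose next that $c>1$, so that $\eps=O(n^{-1/3})$. By~\eqref{eq:xa} we have $k=O(nx^2)$, and $1-a\ge\gamma x$ by~\eqref{eq:b}. If $k/n^{1/3}\to\infty$, then $x$ and $1-a$ are much larger than $n^{-1/3}$. As $g(c)-g(a)\ge\frac12(1-a)^2-\frac12\eps^2$, condition~\eqref{eq:H} holds, and Lemma~\ref{lem:saddle} applies. If $k=O(n^{1/3})$, then $x$ and $1-a$ are $O(n^{-1/3})$. Substituting
\[
\log\frac ca=x+\frac xc+\frac{x^2}{2c^2}+O(x^3),\qquad
\frac{ck}n=(1-c)x+\Bigl(1+\frac c2\Bigr)x^2+O(x^3)
\]
in the definition of $\Phi$ gives $\Phi(k)=O(nx^3+n\eps x^2)=O(1)$. This proves the claim. In the last case $k(1-a)=O(1)$, so by~\eqref{eq:star} it cannot occur when $k\sim k_*$.

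\emph{Central terms.} We have shown that~\eqref{eq:local} holds for $k\sim k_*$. Consider the two terms of $-f_{kk}$ in~\eqref{eq:hess}. The second is of order $r/k_*^2$ on $[k_*/2,2k_*]$. The first is $O(r/k_*^2)$ at $k_*$, by~\eqref{eq:star} and the bound $k_*=O((1-a_*)^2n)$.

Put $t=k/k_*-1$. Summing~\eqref{eq:local} over $|t|\le T/\sqrt r$, with $T\to\infty$ sufficiently slowly, gives the expression in the theorem. It is of order $r^{-1/2}e^{f(k_*)}$.

\emph{Other terms.} By concavity,
\[
f(k)\le f(k_*)-\gamma r\min(t^2,|t|).
\]
Suppose that $a(k)\ge a_*/4$. By the claim and Proposition~\ref{prop:K}, $\PP(V=k,R=r)$ is always $O(e^{f(k)})$, and it is $O(e^{f(k)}/k)$ when $k\ge\min(r,k_*/2)$. So the terms with $k\ge k_*/2$ and $|t|>T/\sqrt r$ are negligible. The terms with $k\le\min(r,k_*/2)$ sum to $O(re^{f(k_*)-\gamma r})$. For $r\le k\le k_*/2$, the bounds $-(\log\lambda_2)'\ge1$ and $\lambda'\le1$ give
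\[
f_k\ge\log\frac{\lambda_2(z_*)}{\lambda_2(z)}\ge z-z_*\ge\frac rk-\frac r{k_*}\ge\frac r{2k}.
\]
Thus $e^{f(k)}/k$ increases on this interval, and these terms sum to $O(e^{f(k_*/2)})=O(e^{f(k_*)-\gamma r})$.

Finally, let $a(k)<a_*/4$. By~\eqref{eq:Phiprime}, the interval where $a_*/4\le a\le a_*/2$ has length $\Omega(n)$. On that interval $f_k\le-\log2$. Hence $k=\Omega(n)$ and $f(k)\le f(k_*)-\gamma n$. The first bound of Lemma~\ref{lem:saddle} shows that these terms are negligible. That bound also holds for $k=n$, with $\Phi(n)=-n-cn$, by Stirling's formula.

The central terms give the Gaussian limit. Strong connectivity follows from Lemma~\ref{lem:exact} and Proposition~\ref{prop:K}.
\end{proof}

\begin{corollary}[The critical point]\label{cor:critical}
In $F_{n,p}$ with $c=1$, if $r\to\infty$ and $r=o(n)$, then
\[
\PP(R=r)=\frac19\sqrt{\frac2{\pi r}}\,\Bigl(\frac{27}{32}\Bigr)^r\exp\bigl(O(r^{4/3}n^{-1/3})+o(1)\bigr).
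\]
\end{corollary}

\begin{proof}
We evaluate everything at $k_*$. If $z$ stayed away from $0$, we would have $k=o(n)$ and $a\to1$, contradicting $a=\lambda_2$. So $z$ and $x$ tend to $0$. We have
\[
\frac kn=\frac32x^2-\frac23x^3+O(x^4),\qquad\log\frac1a=2x+\frac{x^2}2+\frac{x^3}3+O(x^4).
\]
Up to factors $1+O(x)$, the equation $a=\lambda_2$ gives $z=4x/3$, then $r=kz/2=nx^3$ and $w/(nz^2)=27/32$. Therefore
\[
f=r\log\frac w{nz^2}+n\log\frac1a-k-r-2nx+nx^2=r\log\frac{27}{32}+O(rx).
\]
Finally $G\to1/\sqrt3$, $\Lambda\to\sqrt{2/3}$, and $k^2|f_{kk}|\sim\frac32r+3r=\frac92r$.
\end{proof}

\subsection{The giant contradictory component}

For $c>1$, let $\theta\in(0,1)$ solve $1-\theta=e^{-c\theta}$. Put $d=c(1-\theta)<1$ and $E=1-d+\theta(1+d)$, and define
\begin{gather*}
k_0=\theta^2n,\qquad r_0=(c-1)\theta^2n,\qquad
\boldsymbol\nu=\sqrt{cn}\;\frac{\mathrm d}{\mathrm dc}\begin{pmatrix}\theta^2\\(c-1)\theta^2\end{pmatrix},\\
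\sigma^2=\frac{(1-\theta)(1+d)E}{(1-d)^2}\,k_0,\qquad
\tau^2=\frac{c(1-d)}{1+d}\,k_0,\qquad
\beta=\frac{2c}{1+d}-1,\qquad
\Sigma=\begin{pmatrix}\sigma^2&\beta\sigma^2\\\beta\sigma^2&\beta^2\sigma^2+\tau^2\end{pmatrix}.
\end{gather*}
We write $\mathcal N_\Sigma$ for the centred Gaussian density on $\mathbb R^2$ with covariance matrix $\Sigma$.

\begin{theorem}\label{thm:super}
Suppose that $c$ is bounded and $\mu\to+\infty$.
\begin{enumerate}
\item[(i)] In $F_{n,p}$, uniformly for $k-k_0=O(\sqrt{\eps n})$ and $r-r_0=O(\sqrt{\eps^3n})$,
\[
\PP(V=k,R=r)\sim\mathcal N_\Sigma(k-k_0,r-r_0).
\]
Moreover,
\begin{equation}\label{eq:tv}
\sum_{(k,r)\in\mathbb Z^2}\bigl|\PP(V=k,R=r)-\mathcal N_\Sigma(k-k_0,r-r_0)\bigr|\to0 .
\end{equation}
\item[(ii)] In $F_{n,m}$, \eqref{eq:tv} holds with $\Sigma-\boldsymbol\nu\boldsymbol\nu^{\mathsf T}$ in place of $\Sigma$.
\item[(iii)] In both models, the contradictory component is strongly connected with probability $1-o(1)$, and $\EE R\sim r_0$.
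\end{enumerate}
\end{theorem}

\begin{proof}
The quantities $\theta$, $1-d$, $E$ and $\beta$ are of order $\eps$, while $d$ and $1-\theta$ are of order $1$. So $\sigma^2\asymp\eps n$ and $\tau^2\asymp\eps^3n$. We call $\sqrt{\eps n}$ and $\sqrt{\eps^3n}$ the \emph{natural units} for $k$ and $r$. Both tend to infinity, and in these units $\Sigma$ and $\Sigma^{-1}$ are bounded.

(i) At the point $(k_0,r_0)$, equations~\eqref{eq:z} and~\eqref{eq:xa} give
\[
x=z=c\theta,\quad\lambda=c,\quad\lambda_1=c-x=d,\quad a=\lambda_2=d(1-\theta),\quad2-a-e^{-x}=E,\quad cw=nz^2 .
\]
In the stated range, $k\sim k_0$ and $r\sim r_0$. So $c-x=d+o(\eps)<1$, and $k(1-a)\asymp\eps^3n\to\infty$. Since $g(c)=g(d)$, \eqref{eq:g} gives $g(c)-g(a)\ge\frac12(d-a)^2\asymp(1-a)^2$. Thus~\eqref{eq:H} holds and~\eqref{eq:local} applies.

At $(k_0,r_0)$ we have $\log(c/a)=2x$. So~\eqref{eq:f} and~\eqref{eq:grad} give $f=f_k=f_r=0$. By~\eqref{eq:hess}, $-f_{rr}=\tau^{-2}$ and $f_{kr}=\beta\tau^{-2}$. Furthermore,
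\[
-f_{kk}-\frac{\beta^2}{\tau^2}=\frac{1+d}{n(1-\theta)E}-\frac\beta{k_0}
=\frac{\theta^2(1+d)^2-\bigl(\theta(1+d)-(1-d)\bigr)E}{k_0(1-\theta)(1+d)E}=\frac1{\sigma^2},
\]
where we used $(1-\theta)(1+d)\beta=\theta(1+d)-(1-d)$. The second derivatives are bounded in natural units, and they vary by factors $1+o(1)$ over the range. Taylor's formula gives
\[
f(k,r)=-\frac{(k-k_0)^2}{2\sigma^2}-\frac{\bigl(r-r_0-\beta(k-k_0)\bigr)^2}{2\tau^2}+o(1).
\]

At $(k_0,r_0)$ the exponential factors in $\mathcal A$ cancel, because $\rho k=z^2/(2c)$ and $\rho w/2=z^2/4$. What remains is
\[
\frac{\mathcal A(k_0,r_0)}{k_0}=\frac1{k_0}\sqrt{\frac{1-d}{dE}}=\frac1{\sigma\tau}.
\]
This proves the pointwise formula. When the implied constants in the range are large, the sum of $\mathcal N_\Sigma$ over the range is close to $1$. Hence~\eqref{eq:tv} follows.

(ii) We work in $F_{n,p}$ with $c=m/n$, so that $Mp=m+O(1)$. Let $m+Z\sqrt m$ be its number of clauses. Then $F_{n,m}$ is $F_{n,p}$ conditioned on $Z=0$, and $\sqrt m\,\PP(Z=0)\to(2\pi)^{-1/2}$. Take $(k,r)$ in the range of (i), and put $\Delta=(k-k_0,r-r_0)^{\mathsf T}$. We may assume that $c$ converges, and that $\Sigma$, $\boldsymbol\nu$ and $\Delta$ converge in natural units.

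For fixed real $t$, weighting the law of $F_{n,p}$ by $e^{tZ}/\EE e^{tZ}$ gives the same model at density $c+t\sqrt{c/n}+O(1/n)$. This moves $(k_0,r_0)$ by $t\boldsymbol\nu+O(1)$, and changes $\Sigma$ by $o(1)$ in natural units. Since $\EE e^{tZ}\to e^{t^2/2}$, applying (i) at both densities gives
\[
\EE\bigl[e^{tZ}\mid V=k,R=r\bigr]
=\exp\Bigl(t\,\boldsymbol\nu^{\mathsf T}\Sigma^{-1}\Delta+\frac{t^2}2\bigl(1-\boldsymbol\nu^{\mathsf T}\Sigma^{-1}\boldsymbol\nu\bigr)\Bigr)+o(1).
\]
So, given $(V,R)=(k,r)$, the variable $Z$ is asymptotically Gaussian, with mean $\boldsymbol\nu^{\mathsf T}\Sigma^{-1}\Delta$ and variance $1-\boldsymbol\nu^{\mathsf T}\Sigma^{-1}\boldsymbol\nu$.

To make this local, condition further on $\CC$, on the set $J$ of Lemma~\ref{lem:exact}, and on all the clauses not contained in $L$. The formula on $L$ is then $F_{\ell,p}$ conditioned to be satisfiable. By Lemma~\ref{lem:saddle}, with probability $1-o(1)$ we have $\ell\sim(1-\theta)^2n$ and $2\rho\ell\le1-\gamma\eps$. By~\eqref{eq:unsat}, satisfiability then has probability $1-o(1)$, even when the number of clauses is fixed within $O(\sqrt n)$ of its mean. So this number obeys the binomial local limit theorem, with variance asymptotic to $(1-\theta)^4m$ and uniform error $o(m^{-1/2})$.

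Write $Z=Z'+Z''$, where $Z''\sqrt m$ is the number of clauses on $L$ minus $2\ell(\ell-1)p$. Then $Z''$ is asymptotically centred Gaussian with variance $(1-\theta)^4$, and asymptotically independent of $Z'$. Dividing characteristic functions shows that $Z'$ converges in distribution, and that $1-\boldsymbol\nu^{\mathsf T}\Sigma^{-1}\boldsymbol\nu\ge(1-\theta)^4-o(1)$. Now average the local limit theorem for $Z''$ over $Z'$. It shows that $\sqrt m\,\PP(Z=0\mid V=k,R=r)$ is at least the limiting conditional density of $Z$ at $0$, minus $o(1)$.

These densities are those of a Gaussian vector $(\Delta,Z)$ with covariance matrix $\bigl(\begin{smallmatrix}\Sigma&\boldsymbol\nu\\\boldsymbol\nu^{\mathsf T}&1\end{smallmatrix}\bigr)$, which is uniformly nondegenerate in natural units. Bayes' formula therefore gives
\[
\PP(V=k,R=r\mid Z=0)\ge(1-o(1))\,\mathcal N_{\Sigma-\boldsymbol\nu\boldsymbol\nu^{\mathsf T}}(\Delta).
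\]
These lower bounds have total mass arbitrarily close to $1$, which proves (ii).

(iii) By (i) and (ii), $V/k_0$ and $R/r_0$ tend to $1$ in probability. Strong connectivity follows from Lemma~\ref{lem:exact} and Proposition~\ref{prop:K}.

For the expectation we use~\cite[Corollary~1.5]{Kim}, in the following form. Consider independent clauses at a bounded density $1+\eps'$ with $\eps'^3n\to\infty$, and let $1\ll t\ll(\eps'^3n)^{1/2}$. Then the kernel of the pure literal core has $O(\eps'^3n+t\sqrt{\eps'^3n})$ clauses, except with probability $e^{-\Omega(t^2)}$.

This number of clauses is at least $R$, and $R$ is monotone in the formula. Take $t=(\eps'^3n)^{1/4}$, and let $\eps'$ range from $\eps$ to a large constant. For some constant $C$ we obtain
\[
\PP(R>y)\le e^{-\gamma\sqrt y}\qquad\text{for }C\eps^3n\le y\le7cn .
\]
For larger $y$, the same bound follows from Chernoff's inequality for the total number of clauses. In $F_{n,m}$, increasing events are at most $2+o(1)$ times as likely as in $F_{n,p}$. So $R/r_0$ is uniformly integrable in both models, and $\EE R\sim r_0$.
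\end{proof}

As $\eps\to0$, we have $\theta\sim2\eps$, $1-d\sim\eps$, $E\sim5\eps$ and $\beta\sim3\eps/2$. So $\sigma^2\sim40\eps n$ and $\tau^2\sim2\eps^3n$, while $\boldsymbol\nu=O(\sqrt\eps)$ in natural units. This gives the following.

\begin{corollary}[Just above the window]
Let $\mu\to+\infty$ with $\mu=o(n^{1/3})$. In both models $\EE R\sim4\mu^3$ and $k_0\sim4\mu^2n^{1/3}$, and
\[
\Bigl(\frac{V-k_0}{\mu^{1/2}n^{1/3}},\ \frac{R-r_0}{\mu^{3/2}}\Bigr)
\]
converges in distribution to a centred Gaussian vector with covariance matrix $\bigl(\begin{smallmatrix}40&60\\60&92\end{smallmatrix}\bigr)$.
\end{corollary}

\begin{remark}
For the giant strong component of a digraph, Pittel and Poole~\cite{PP} have the same centring, and the same correction between the two models. Letting the limiting density decrease to $1$, they report the constants $40$, $60$ and $272/3$. Our last constant differs from theirs. It arises as $(3/2)^2\cdot40+2$, where the term $2$ is the conditional variance of the excess given the size. Their results are not used in our proofs.
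\end{remark}

\section{Conclusions and open problems}\label{sec:open}

The local formula~\eqref{eq:local} describes both the rare large components below and inside the window and the typical component above it. In both cases the formula left on $L$ is subcritical, so it is satisfiable with high probability. This need not be so when a supercritical formula has a much smaller contradictory component than expected.

\begin{problem}
What is the sharp asymptotic behaviour of $\PP(R=r)$ when $\mu\to+\infty$ and $r$ lies outside the Gaussian range of Theorem~\ref{thm:super}?
\end{problem}

Theorem~\ref{thm:large} is proved for independent clauses only. Conditioning on a very large excess biases the number of clauses, so the two models should not be expected to agree over the whole range.

\begin{problem}
What is the analogue of Theorem~\ref{thm:large} for $F_{n,m}$?
\end{problem}

Corollary~\ref{cor:Cr} gives only the first order for the number of cubic kernels.

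\begin{problem}
Does $N_r/(6r-1)!!$ have a complete asymptotic expansion in powers of $1/r$, and what are its coefficients?
\end{problem}

\end{document}
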